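# On Information Regularization in Fractional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the learning theory of information regularization (Corduneanu and Jaakkola, 2003) extends beyond the real line, for binary labels, square loss and continuously differentiable conditionals. Let $s>1$ be a non-integer with fractional part $\alpha$, and consider marginals on Euclidean spaces that give mass $O(r^s)$ to balls of radius $r$. We prove that some such marginal allows the conditionals with bounded regularizer to be learned with risk $O((\log^a n/n)^{2/(2+s)})$ if and only if $a>\alpha/2$. In particular, no learner attains the classical rate $n^{-2/(2+s)}$ on any such marginal. For $1<s<2$ our examples are singular measures in the plane. On them the empirical loss is uniformly $\epsilon$-accurate, at fixed confidence, after $O(\epsilon^{-2}\gamma^{s/2}\log^a\gamma)$ samples, where $\gamma\ge2$ bounds the regularizer. Here too $a>\alpha/2$ is necessary, and for $s\ge2$ uniform convergence is impossible.

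## 1 INTRODUCTION

Suppose that a learner knows the marginal distribution of the data and sees a limited number of labels. Information regularization (Szummer and Jaakkola, 2003; Corduneanu and Jaakkola, 2003) ties the two together by charging each conditional for its Fisher information, averaged over the marginal. Corduneanu and Jaakkola prove that on the line the empirical square loss converges uniformly over the conditionals of charge at most $\gamma$. Their sample bound is linear in $\gamma$ and grows at least as $\epsilon^{-4}$. It rests on an inequality, their Lemma 3, that bounds the variation of a conditional by its regularizer. They leave open a version in several dimensions.

For regular densities in two or more dimensions no such inequality exists, because narrow spikes have almost no gradient energy (Nadler, Srebro, and Zhou, 2009). Estimation remains possible. On regular domains and manifolds of dimension $s$, functions of bounded energy can be estimated at the rate $n^{-2/(2+s)}$; see (Green, Balakrishnan, and Tibshirani, 2021), and (Talwai and Simchi-Levi, 2024) for regression in Dirichlet spaces. For Lipschitz functions a histogram gives the same rate on any set covered by $O(r^{-s})$ balls of radius $r$, whether or not $s$ is an integer; see (Kpotufe, 2011) for adaptive results.

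We determine the best that information regularization can do between the integers. The missing inequality, and uniform convergence with it, holds for suitable planar marginals of every dimension $s\in(1,2)$. On the other hand, a fractional dimension always has a price. It multiplies the number of labels by a power of a logarithm, and the critical power is half the fractional part of the dimension.

The closest earlier results come from analysis on metric spaces. The Kusuoka measure on the harmonic Sierpiński gasket is one singular planar measure whose gradient energy controls oscillation (Kigami, 2008). Laakso (2000) builds spaces of every dimension above one that satisfy a Poincaré inequality, by gluing a Cantor family of segments. These spaces have no bi-Lipschitz copy in Euclidean space (Cheeger, 1999), and more general obstructions are given in (De Philippis and Rindler, 2016; Eriksson-Bique and Murugan, 2025). Those obstructions are qualitative. Our lower bound is a quantitative one that assumes only an upper bound on the mass of balls. Our construction, a planar relative of Laakso's, shows that its exponent is sharp.

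## 2 LEARNING WITH A GENERAL MARGINAL

Let $\mu$ be a Borel probability measure on $\mathbb R^d$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm, with the Frobenius norm on matrices. We write a conditional on $y\in\{-1,1\}$ as $(1+yf(x))/2$. The information regularizer and the concept class of (Corduneanu and Jaakkola, 2003) become

$$\mathcal J(f)=\int\frac{|\nabla f|^2}{1-f^2}\,d\mu,\qquad \mathcal I_\gamma(\mu)=\{f\in C^1(\mathbb R^d):\ |f|<1,\ \mathcal J(f)\le\gamma\}.$$

We require $C^1$ so that the gradient is defined when $\mu$ is singular. Always $\|\nabla f\|^2\le\mathcal J(f)$, and $\mathcal J(f)\le\frac43\|\nabla f\|^2$ when $|f|\le\frac12$.

We call $\mu$ *$s$-Frostman* if $\mu(B(x,r))\le Ar^s$ for some $A$ and all $x,r$. This is the usual way of saying that no part of the data has dimension below $s$.

### 2.1 TWO NOTIONS OF SAMPLE COMPLEXITY

The first notion allows any learner, with full knowledge of $\mu$ and $\gamma$. The *minimax risk* from $n$ independent labeled examples is

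$$\inf_{\hat f}\ \sup_{f\in\mathcal I_\gamma(\mu)}\mathrm E\|\hat f-f\|^2,$$

where the labels follow $f$. Let $n_\mu(\epsilon,\gamma)$ be the least $n$ for which this is at most $\epsilon$.

The second notion is that of Corduneanu and Jaakkola. With the square loss $L_f=(1-yf(x))^2/4$, put

$$D_n(\gamma)=\sup_{f\in\mathcal I_\gamma(\mu)}\big|\hat{\mathrm E}[L_f]-\mathrm E[L_f]\big|.$$

Let $n^{\rm uc}_\mu(\epsilon,\delta,\gamma)$ be the least $n$ for which $\Pr[D_n(\gamma)>\epsilon]\le\delta$ whatever the true conditional. Either sample complexity may be infinite.

### 2.2 THE THRESHOLD

**Theorem 1** *Let $s>1$ be a non-integer, $\alpha=s-\lfloor s\rfloor$, and $a\in\mathbb R$. Marginals below may live in any $\mathbb R^d$.*

*(i) Fix $\gamma>0$. Some $s$-Frostman marginal has minimax risk $O((\log^a n/n)^{2/(2+s)})$ if and only if $a>\alpha/2$.*

*(ii) Some $s$-Frostman marginal has $n^{\rm uc}_\mu(\epsilon,\delta,\gamma)=O(\gamma^{s/2}\log^a\gamma)$ as $\gamma\to\infty$, for all fixed $\epsilon,\delta\in(0,1)$, if and only if $s<2$ and $a>\alpha/2$.*

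Section 3 proves the lower bound and Section 4 gives the construction. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,s,A$ in the former and only on $s,a$ in the latter.

## 3 A LOWER BOUND FOR EVERY LEARNER

Put $\epsilon_0=(12\cdot8^d)^{-2}$ and

$$N_\mu(T)=\inf_{0<\epsilon\le\epsilon_0}\ \epsilon\, n_\mu(\epsilon,\epsilon T).$$

A lower bound on $N_\mu$ covers both large $\gamma$ at fixed accuracy and high accuracy at fixed $\gamma$.

**Theorem 2** *Let $s>1$ be a non-integer with fractional part $\alpha$, and let $\mu$ be $s$-Frostman on $\mathbb R^d$. Then*

$$\limsup_{T\to\infty}\frac{N_\mu(T)}{T^{s/2}(\log T)^{\alpha/2}}=\infty .$$

*Moreover $N_\mu(T)\ge c\,T^{s/2}(\log T/\log\log T)^{\alpha/2}$ at $T=4^k$, for all positive integers $k$ outside a set of density zero.*

The usual argument assigns random signs to bumps of radius $\rho=T^{-1/2}$. Each bump covers mass $O(\rho^s)$, which gives $N_\mu(T)\ge cT^{s/2}$. We will find bumps of the same total energy that each cover mass $O(\rho^s\theta^\alpha)$, with $\theta$ about $(\log T)^{-1/2}$. Where the data are concentrated, these bumps have width $\rho$ in $\lfloor s\rfloor$ directions and width $\theta\rho$ in the others.

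### 3.1 REGULARIZED COORDINATES

Let $\mathcal H$ be the closure in $L^2(\mu)\times L^2(\mu;\mathbb R^d)$ of the pairs $(g,\nabla g)$, where $g$ is $C^1$ and bounded with bounded gradient. We denote an element by $g$ and its second component by $\nabla g$, although for singular $\mu$ the first component need not determine the second.

The chain rule holds in $\mathcal H$. If $v\in\mathcal H^k$ and $\Psi$ is $C^1$ and bounded with bounded gradient, then $\Psi(x,v(x))\in\mathcal H$ with the expected gradient. To see this, take approximants of $v$ that converge almost everywhere and use dominated convergence.

To find the thin directions we apply Tikhonov regularization to the coordinate functions themselves. For $r>0$ define

$$\Phi(r)=\min_{v\in\mathcal H^d}\ \|I+\nabla v\|^2+r^{-2}\|v\|^2. \tag{1}$$

The minimizer $v_r$ is an orthogonal projection onto a closed subspace. The function $\Phi$ is nonincreasing, and the choice $v=0$ gives $\Phi\le d$. For $r'\le r$ we have

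$$\|v_r\|^2\le dr^2,\qquad \|\nabla v_{r'}-\nabla v_r\|^2\le\Phi(r')-\Phi(r). \tag{2}$$

The second bound follows from Pythagoras' theorem, since the objective at scale $r$ is at most $\Phi(r')$ at $v_{r'}$.

Put $u=x+v_r$ and $V=I+\nabla v_r$. Define a measure with positive semidefinite matrix values by

$$\Gamma(E)=\int_{\{u\in E\}}VV^T\,d\mu .$$

For a test function $\psi$, the optimality condition for (1) in the direction $\psi(u)$ reads

$$\int VV^T\,(\nabla\psi)(u)\,d\mu=-r^{-2}\int v_r\,\psi(u)\,d\mu .$$

Hence the row-wise divergence of $\Gamma$ is a finite measure. Writing $\|\cdot\|_{\rm TV}$ for total variation,

$$\operatorname{Tr}\Gamma(\mathbb R^d)\le d,\qquad \|\operatorname{div}\Gamma\|_{\rm TV}\le\sqrt d/r. \tag{3}$$

This way of obtaining a matrix measure with controlled divergence is used in (Eriksson-Bique and Murugan, 2025). We combine it with an inequality of Serre (2018), through Lemma 7 in Appendix A. Where $\Gamma$ is carried by few small cubes, that lemma makes its eigenvalues beyond the first $\lfloor s\rfloor$ small.

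### 3.2 DERIVATION OF THE BOUND

Let $p=\lceil s\rceil$ and $q=4p/(p-s)$. The Frostman condition implies $s\le d$, so $2\le p\le d$. We write $\lambda_p$ for the $p$-th largest eigenvalue.

**Lemma 3** *There are constants $\theta_0,c,C_0>0$ with the following property. If $0<\theta\le\theta_0$ and $\rho>0$ satisfy*

$$\Phi(\theta^2\rho)-\Phi(\theta^{-q}\rho)\le\theta^2, \tag{4}$$

*then $N_\mu(T)\ge c\rho^{-s}\theta^{-\alpha}$ for every $T\ge C_0\rho^{-2}$.*

**Proof** Set

$$r=\theta^{-q}\rho,\qquad v=v_r,\qquad v'=v_{\theta^2\rho},\qquad m=\rho^s\theta^\alpha,$$

and let $u,V,\Gamma$ be as above. Let $U=[-\frac12,\frac12)^d$. We use fine cubes $P_i=\rho(i+U)$, $i\in\mathbb Z^d$, and the corresponding grid of coarse cubes $Q$ of side $r$. Concentric doubles are written $2P_i$ and $2Q$. Assign each fine cube to the coarse cube containing its center. For small $\theta$ we then have $2P_i\subset2Q$.

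*Discarding a small set.* Call $P_i$ *heavy* if $\mu\{u\in P_i\}>m$. Call $Q$ *crowded* if it is assigned more than

$$\bar N=\frac{(r/\theta)^s}{\theta m}=\theta^{-(qs+s+\alpha+1)}$$

heavy cubes. There are at most $1/m$ heavy cubes, hence at most $\theta(r/\theta)^{-s}$ crowded ones.

Call $x$ *good* if $|v(x)|\le r/\theta$, $|v'(x)|\le\theta\rho$, and $u(x)\notin2Q$ for every crowded $Q$. By (2), each of the first two conditions fails on mass at most $d\theta^2$. The points with $|v|\le r/\theta$ and $u\in2Q$ lie in a ball of radius $Cr/\theta$, so they have mass at most $C(r/\theta)^s$. The good points therefore have mass at least $1-C\theta$, which is at least $3/4$ for small $\theta_0$.

*Finding the thin directions.* Let $Z$ be the set of indices of heavy cubes assigned to uncrowded coarse cubes. Choose smooth cutoffs $0\le\zeta_Q\le1$, equal to one on $2Q$ and supported in $3Q$, with $|\nabla\zeta_Q|\le C/r$. By (3) and bounded overlap,

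$$\sum_Q\|\operatorname{div}(\zeta_Q\Gamma)\|_{\rm TV}\le C/r.$$

Apply Lemma 7 to $\zeta_Q\Gamma$ for each uncrowded $Q$, and add the results. Since $s+\alpha+1\le2p$, we get

$$\sum_{i\in Z}\lambda_p(\Gamma(2P_i))\le C\bar N^{1/p}\frac{\rho}{r}=C\theta^{4-(s+\alpha+1)/p}\le C\theta^2 .$$

For $i\in Z$, let $\Pi_i$ be the orthogonal projection onto eigenvectors of $\Gamma(2P_i)$ belonging to its $d-p+1$ smallest eigenvalues. For other $i$ let $\Pi_i=0$. Then

$$\sum_i\int_{\{u\in2P_i\}}|\Pi_iV|^2\,d\mu=\sum_i\operatorname{Tr}\big(\Pi_i\Gamma(2P_i)\big)\le C\theta^2. \tag{5}$$

*Building the bumps.* Fix a smooth $0\le\chi\le1$, equal to one on $U$ and supported in $(-1,1)^d$. For $i,j,k\in\mathbb Z^d$ put

$$\phi_{ijk}=\chi\Big(\frac u\rho-i\Big)\ \chi\Big(\frac{\Pi_iu}{\theta\rho}-j\Big)\ \chi\Big(\frac{v'-v}{\theta\rho}-k\Big)\in\mathcal H .$$

At each point at most $8^d$ of the pairs $(\phi_{ijk},\nabla\phi_{ijk})$ are nonzero. The chain rule and (5) give

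$$\sum_{i,j,k}\|\nabla\phi_{ijk}\|^2\le\frac{C\|V\|^2}{\rho^2}+\frac{C\big(\theta^2+\|\nabla v'-\nabla v\|^2\big)}{(\theta\rho)^2}\le\frac C{\rho^2},$$

where the last step uses (2) and (4).

Let $E_{ijk}$ be the set of good points at which all three arguments of $\chi$ lie in $U$. These sets partition the good points, and $\phi_{ijk}=1$ on $E_{ijk}$.

*Bounding their mass.* If $P_i$ is not heavy, then $\mu(E_{ijk})\le m$. If $P_i$ is heavy and $E_{ijk}$ is nonempty, then $i\in Z$. On $E_{ijk}$ the vector $u$ then lies within $C\theta\rho$ of a fixed $(p-1)$-dimensional disc of radius $C\rho$. Also $v'-v$ lies within $C\theta\rho$ of a fixed vector, and $|v'|\le\theta\rho$. Since

$$x=u+(v'-v)-v',$$

the set $E_{ijk}$ lies within $C\theta\rho$ of a translate of that disc. It is covered by $C\theta^{-(p-1)}$ balls of radius $\theta\rho$, and so

$$\mu(E_{ijk})\le C\theta^{-(p-1)}(\theta\rho)^s=Cm .$$

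Keep finitely many bumps whose sets $E_{ijk}$ have total mass at least $1/2$. Lemma 6 in Appendix A, with $M=8^d$, gives the result. □

It remains to find scales at which (4) holds. We use the pigeonhole argument familiar from quantitative differentiation (Cheeger, Kleiner, and Naor, 2011).

**Proof of Theorem 2** We may take $C_0$ to be a power of 4. For large $j$ let $K=2^j$ and $W=\lceil qj\rceil\le K/2$. For $K\le k<2K$ put

$$G_k=\Phi(2^{-k-W})-\Phi(2^{-k+W}),\qquad e_j=\Phi(2^{-4K})-\Phi(2^{-K/2}).$$

Condition (4) holds with $\rho=2^{-k}$ whenever $\max(G_k,K^{-2})\le\theta^2\le1$. Since $\Phi$ is monotone with values in $[0,d]$,

$$\sum_{K\le k<2K}G_k\le2We_j,\qquad \sum_je_j\le3d .$$

The second bound forces $\liminf je_j=0$. Along a subsequence of $j$, some $k\in[K,2K)$ therefore has $G_k=o(1/K)$. Lemma 3 applies with $\theta^2=o(1/K)$ and $T=C_04^k$. As $\log T\asymp K$, this proves the first claim.

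Since also $e_j\to0$, all but $o(K)$ of the integers in $[K,2K)$ have $G_k\le j/K$. Taking $\theta^2=j/K$ proves the second claim. □

## 4 MARGINALS THAT MEET THE BOUND

**Theorem 4** *Let $s>1$ be a non-integer with fractional part $\alpha$, let $a>\alpha/2$, and write $\Lambda(T)=T^{s/2}\log^aT$. There is an $s$-Frostman marginal $\mu$ on $[0,1]^{\lceil s\rceil}$, carried by a set of Hausdorff dimension $s$, such that for all $\epsilon\in(0,1)$ and $\gamma>0$,*

$$n_\mu(\epsilon,\gamma)\le C\epsilon^{-1}\Lambda(2+\gamma/\epsilon). \tag{6}$$

*If $s<2$, then also, for all $\delta\in(0,1)$,*

$$n^{\rm uc}_\mu(\epsilon,\delta,\gamma)\le C\epsilon^{-2}\big[\Lambda(2+\gamma)+\log(1/\delta)\big], \tag{7}$$

*and every $C^1$ conditional satisfies*

$$(f(x)-f(x'))^2\le C\mathcal J(f)\qquad\text{for all }x,x'\in\operatorname{supp}\mu. \tag{8}$$

Inequality (8) is a planar counterpart of Lemma 3 of (Corduneanu and Jaakkola, 2003).

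### 4.1 THE LADDER MARGINAL

First let $s=1+\alpha$. The product of a segment and a Cantor set of dimension $\alpha$ has the right dimension, but a conditional can change at no cost across its gaps. We bridge the gaps at every scale with rungs. Each rung is again such a product and receives rungs of its own.

*Digits.* Fix an integer $b$ with $b^\alpha\le b-1$. Choose $j_k\in\{1,b-1\}$, taking $j_k=b-1$ exactly when $j_1\cdots j_{k-1}<b^{\alpha k}$. By induction $b^{\alpha k}\le j_1\cdots j_k\le b^{\alpha k+1}$, so

$$w_k:=(j_1\cdots j_k)^{-1}\asymp b^{-\alpha k}.$$

An interval of *level* $k$ is a half-open $b$-adic subinterval of $[0,1)$ of length $b^{-k}$. It is *marked* if its $k$-th digit is $b-1$. For $J$ of level $k$, let $\nu_J$ be the measure of mass $w_k$ on $J$ under which the digits in positions $i>k$ are independent and uniform on $\{0,\dots,j_i-1\}$. None of these later digits equals $b-1$. The restriction of $\nu_J$ to a $b$-adic subinterval $J'$ is either zero or $\nu_{J'}$.

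*Scales.* Let $\tau=a/\alpha>1/2$. For a large constant $k_0$ define

$$\omega_k=(k+k_0)^\tau,\qquad \ell_k=b^{\lceil\log_b\omega_k\rceil-k},\qquad k^*=k+\lceil\alpha^{-1}\log_b\omega_k\rceil .$$

With constants independent of $k_0$,

$$\ell_k\asymp\omega_kb^{-k},\qquad w_{k^*}\asymp w_k/\omega_k. \tag{9}$$

The map $k\mapsto k^*$ is strictly increasing, and $k^*>k$. For large $k_0$ we have $\ell_{k+1}\in\{\ell_k,\ell_k/b\}$ for all $k\ge0$. Because $\alpha<1$, we also have $\ell_{k^*}\le b^{-k}$.

*Ribbons, cells and rungs.* A horizontal *ribbon of order $i$* is a measure $\mathrm{Leb}_I\times\nu_J$, where $I$ has level $i$ and $J$ is marked of level $i^*$.

For each $k\ge i^*$ this ribbon splits into *$k$-cells* $\mathrm{Leb}_{I'}\times\nu_{J'}$. Here $I'\subset I$ is $b$-adic of length $\ell_k$, and $J'\subset J$ has level $k$ and positive $\nu_J$-mass.

The *rung* of such a cell is $\nu_{I''}\times\mathrm{Leb}_{J'}$, where $I''$ is the rightmost subinterval of $I'$ of level $k^*$. Vertical ribbons, with their cells and rungs, are defined by exchanging coordinates. The rung of a $k$-cell is thus a perpendicular ribbon of order $k$ that crosses the whole cell.

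Start with one horizontal ribbon of order 0, the *root*. Add the rungs of all its cells at all levels, then the rungs of those rungs, and so on. By (9), the ratio of the mass of a rung to that of its $k$-cell is

$$\frac{b^{-k}w_{k^*}}{\ell_kw_k}\le C\omega_k^{-2}.$$

Since $\tau>1/2$, we can fix $k_0$ so that these ratios sum over $k$ to at most $1/2$. This is where $a>\alpha/2$ is used. A similar square-summability condition governs Poincaré inequalities on carpets (Mackay, Tyson, and Wildrick, 2013).

A ribbon together with its descendants now has at most twice its own mass. The *ladder marginal* $\mu$ is the sum of all the ribbons, normalized to mass one. The ribbons of order $k$ and their descendants contribute mass at most $C\omega_k^{-2}$.

Lemma 8 in Appendix B shows that $\mu$ is $s$-Frostman. Each of the countably many ribbons is covered by $O(b^{sk})$ squares of side $b^{-k}$ for every $k$. Hence $\mu$ is carried by a set of dimension exactly $s$.

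### 4.2 DERIVATION OF THE LEARNING BOUNDS

For $T\ge2$ define

$$\|f\|_T^2=\|f\|^2+\|\nabla f\|^2/T,\qquad \kappa_T(x)=\sup\{f(x)^2:\ f\in C^1,\ \|f\|_T\le1\}.$$

Lemma 9 in Appendix B proves (8) for the ladder, together with

$$\int\kappa_T\,d\mu\le C\,T^{(1+\alpha)/2}\log^aT. \tag{10}$$

**Proof of Theorem 4** Suppose first that $s<2$. Let $H_T$ be the Hilbert space obtained by completing $C^1$ under $\|\cdot\|_T$, modulo null elements. Where $\kappa_T(x)$ is finite, evaluation at $x$ is a functional on $H_T$ of squared norm $\kappa_T(x)$.

For $T=2+\gamma$, the class $\mathcal I_\gamma(\mu)$ lies in the ball $\|f\|_T^2\le2$. With independent random signs $\sigma_t$, the usual computation for a Hilbert ball (Bartlett and Mendelson, 2002) gives

$$\mathrm E\sup_{f\in\mathcal I_\gamma(\mu)}\Big|\frac1n\sum_t\sigma_tf(x_t)\Big|\le\frac{\sqrt2}{n}\Big(\sum_t\mathrm E\,\kappa_T(x_t)\Big)^{1/2}\le C\sqrt{\frac{\Lambda(T)}n}.$$

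The loss lies in $[0,1]$ and is 1-Lipschitz in $f(x)$. Symmetrization and contraction give $\mathrm E D_n(\gamma)\le C\sqrt{\Lambda(T)/n}$. By McDiarmid's inequality, $D_n(\gamma)$ exceeds its mean by more than $\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$. This proves (7).

For (6), take any $T\ge2$. The natural map $H_T\to L^2(\mu)$ has squared Hilbert–Schmidt norm at most $\int\kappa_T\,d\mu$. So at most $C\Lambda(T)$ of its singular values $\beta_j\le1$ satisfy $\beta_j^2>1/2$. Let $P$ project $L^2(\mu)$ onto the corresponding singular vectors. If $f$ has coordinates $c_j$ in the singular basis of $H_T$, kernel included, then

$$\|f-Pf\|^2=\sum_{\beta_j^2\le1/2}\beta_j^2c_j^2\le\sum_j(1-\beta_j^2)c_j^2=\|\nabla f\|^2/T .$$

For $s>2$, let $\mu$ be the product of the ladder of dimension $1+\alpha$ with the uniform measure on $[0,1]^{\lceil s\rceil-2}$. It is $s$-Frostman and is carried by a set of dimension $s$. Let $P$ act on the first factor. Let $P'$ average over a grid of cubes of side $1/\lceil\sqrt T\rceil$ in the second. These projections commute, so the preceding bound and the Poincaré inequality on cubes give

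$$\|f-PP'f\|^2\le\|f-Pf\|^2+\|f-P'f\|^2\le\|\nabla f\|^2/T .$$

In both cases we have a subspace of dimension at most $C\Lambda(T)$ that approximates $\mathcal I_\gamma(\mu)$ to squared error $\gamma/T$. For an orthonormal basis $g_j$ of it, estimate each coefficient by $n^{-1}\sum_ty_tg_j(x_t)$. The estimates are unbiased with variance at most $1/n$, so the risk is at most $\gamma/T+C\Lambda(T)/n$. Taking $T=2(2+\gamma/\epsilon)$ proves (6). □

### 4.3 DIMENSION TWO AND ABOVE

The restriction $s<2$ in (7) is necessary. This is the spike phenomenon of (Nadler, Srebro, and Zhou, 2009), which we record in the form we need.

**Proposition 5** *Suppose that $\liminf_{r\to0}\mu(B(x,r))/r^2<\infty$ for $\mu$-almost every $x$. Then $D_n(\gamma)\ge1/16$ almost surely, for all $n\ge1$ and $\gamma>0$.*

The hypothesis holds for every $s$-Frostman marginal with $s\ge2$. By Lebesgue differentiation, it also holds for every density in dimension $d\ge2$.

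**Proof** The marginal has no atoms, so the sample points are almost surely distinct. At a sample point $x$, choose arbitrarily small radii $r_1,\dots,r_K$ with $r_{j+1}\le r_j/2$ and $\mu(B(x,r_j))\le M_xr_j^2$. Take cutoffs that fall from one to zero between radii $r_j/2$ and $r_j$, with gradient at most $3/r_j$. Their gradients live on disjoint annuli, so their average $g$ has $g(x)=1$ and $\|\nabla g\|^2\le9M_x/K$.

Let $f$ be half the sum of these averages over the sample. For large $K$ and small radii, $\pm f\in\mathcal I_\gamma(\mu)$, $f=1/2$ on the sample, and $\|f\|$ is as small as we wish. The identity $(L_f+L_{-f})/2=(1+f^2)/4$ gives the claim. □

**Proof of Theorem 1** For fixed $\gamma$, the risk bound in (i) is equivalent to $n_\mu(\epsilon,\gamma)=O(\epsilon^{-1-s/2}\log^a(1/\epsilon))$. For $a>\alpha/2$ this is (6). For $a\le\alpha/2$ it contradicts Theorem 2, on taking $\epsilon=\gamma/T$.

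In (ii), sufficiency is (7), and Proposition 5 excludes $s>2$. Finally, suppose that $\Pr[D_n(\gamma)>\epsilon]\le\delta$ for every true conditional. Let $\hat f$ minimize the empirical loss over $\mathcal I_\gamma(\mu)$ to within $\epsilon$. When the labels follow $f\in\mathcal I_\gamma(\mu)$, its excess loss is $\|\hat f-f\|^2/4$, so its risk is at most $12\epsilon+4\delta$. With $\epsilon=\delta=\epsilon_0/16$ we obtain

$$n^{\rm uc}_\mu(\epsilon,\delta,\gamma)\ge n_\mu(\epsilon_0,\gamma)\ge N_\mu(\gamma/\epsilon_0)/\epsilon_0 .$$

Theorem 2 now excludes $a\le\alpha/2$. □

## 5 DISCUSSION

The uniform convergence theory of information regularization extends to suitable marginals of each dimension below two, and stops there. For unrestricted learners, the critical logarithmic exponent over $s$-Frostman marginals is $(s-\lfloor s\rfloor)/2$. It rises toward $1/2$ as $s$ approaches an integer from below. At the integer itself, the uniform distribution on a cube needs no logarithm.

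The two proofs meet at the same summability condition. In the lower bound, the increments $\theta^2$ of a bounded energy must be summable over scales. In the construction, the masses $\omega_k^{-2}$ of the rungs must be summable.

The lower bound holds for every $s$-Frostman marginal, while the upper bounds concern marginals built for the purpose. We have not determined the powers of $\log\log T$ at the critical exponent, and we have not treated log-loss or more than two labels.

## A TECHNICAL RESULTS FOR THE LOWER BOUND

The first lemma is Assouad's method (see Tsybakov, 2009), with overlapping bumps.

**Lemma 6** *Let $\phi_\iota\in\mathcal H$ be finitely many functions with values in $[0,1]$, such that at each point at most $M$ of the pairs $(\phi_\iota,\nabla\phi_\iota)$ are nonzero. Let $E_\iota$ be disjoint sets with $\phi_\iota=1$ on $E_\iota$. Suppose that*

$$\sum_\iota\|\nabla\phi_\iota\|^2\le B,\qquad \mu(E_\iota)\le m,\qquad \sum_\iota\mu(E_\iota)\ge\tfrac12 .$$

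*If $\epsilon\le(12M)^{-2}$ and $\gamma\ge18MB\epsilon>0$, then $n_\mu(\epsilon,\gamma)\ge1/(360Mm\epsilon)$.*

**Proof** Put $t=3\sqrt\epsilon$ and $f_\sigma=t\sum_\iota\sigma_\iota\phi_\iota$ for signs $\sigma_\iota$. Then $|f_\sigma|\le1/4$ and $\|\nabla f_\sigma\|^2\le t^2MB\le\gamma/2$.

Compose $C^1$ approximants of $f_\sigma$ with a smooth 1-Lipschitz map into $[-\frac12,\frac12]$ that fixes $[-\frac14,\frac14]$. This exhibits $f_\sigma$ as an $L^2(\mu)$ limit of members of $\mathcal I_\gamma(\mu)$. We may clip a learner's output to $[-1,1]$, and its risk at fixed $n$ is then continuous in the target in $L^2(\mu)$. A learner with risk at most $\epsilon$ on the class therefore has risk at most $\epsilon$ at every $f_\sigma$.

Suppose $n<1/(360Mm\epsilon)$. Flipping $\sigma_\iota$ changes the law of the sample by a Kullback–Leibler divergence of at most

$$n\cdot\tfrac{16}{15}\|2t\phi_\iota\|^2\le5nt^2\|\phi_\iota\|^2 ,$$

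by the $\chi^2$ bound for a single label. Since $\sum_\iota\|\phi_\iota\|^2\le M$, this exceeds $1/2$ for at most $90nM\epsilon$ indices. Their sets $E_\iota$ have total mass at most $1/4$.

For each remaining index, Pinsker's inequality bounds the total variation distance by $1/2$. On $E_\iota$ the two targets differ by $2t$, so at each point of $E_\iota$ the squared error averaged over the two targets is at least $t^2/2$. Average over $\sigma$ and integrate over these sets, which have mass at least $1/4$. The average risk is at least $t^2/8>\epsilon$, a contradiction. □

We use the following case of (Serre, 2018, Theorem 2.3). If $p\ge2$ and $F$ is a smooth, compactly supported field of symmetric positive semidefinite $p\times p$ matrices on $\mathbb R^p$, then

$$\int(\det F)^{1/(p-1)}dx\le C_p\Big(\int|\operatorname{div}F|\,dx\Big)^{p/(p-1)}. \tag{11}$$

**Lemma 7** *Let $2\le p\le d$. Let $\Gamma$ be a compactly supported measure on $\mathbb R^d$ with values in the symmetric positive semidefinite $d\times d$ matrices, whose divergence is a finite measure. For any collection of at most $N$ distinct cubes $P$ from a grid of side $\rho$,*

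$$\sum_P\lambda_p(\Gamma(2P))\le C_d\,N^{1/p}\rho\,\|\operatorname{div}\Gamma\|_{\rm TV}.$$

**Proof** Fix a set $S$ of $p$ coordinates, and let $\pi$ be the projection onto them. Push the principal block $\Gamma_{SS}$ forward by $\pi$. Testing $\operatorname{div}\Gamma$ against functions $\psi\circ\pi$ shows that the divergence of the result has total variation at most $\|\operatorname{div}\Gamma\|_{\rm TV}$.

Convolve this measure with a smooth, compactly supported $\eta\ge0$ such that $\eta\ge\rho^{-p}$ on $[-2\rho,2\rho]^p$ and $\int\eta\le C$. The resulting field $F$ has $\int|\operatorname{div}F|\le C\|\operatorname{div}\Gamma\|_{\rm TV}$. The cubes $2P$ have bounded overlap, so on each projected cube $R$,

$$F\succeq c\rho^{-p}\sum_{P:\ \pi P=R}\Gamma(2P)_{SS}.$$

By Minkowski's determinant inequality, $\det^{1/p}$ is superadditive on positive semidefinite $p\times p$ matrices. The union $E$ of the projected cubes has volume at most $N\rho^p$. Hölder's inequality and (11) give

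$$\sum_P\big(\det\Gamma(2P)_{SS}\big)^{1/p}\le C\int_E(\det F)^{1/p}\le C(N\rho^p)^{1/p}\|\operatorname{div}\Gamma\|_{\rm TV}.$$

For a positive semidefinite matrix $G$, the sum $\sum_S\det G_{SS}$ is the $p$-th elementary symmetric function of the eigenvalues, and so is at least $\lambda_p(G)^p$. Hence $\lambda_p(G)\le\sum_S(\det G_{SS})^{1/p}$. Summing over $S$ completes the proof. □

## B TECHNICAL RESULTS FOR THE LADDER

Here $s=1+\alpha$. A square of level $m$ is a product of two intervals of level $m$. A ribbon of order $i$ lies in a single square of level $i$, and its descendants lie in its rectangle.

**Lemma 8** *The ladder marginal is $s$-Frostman.*

**Proof** Call a ribbon of order $i$ *wide at level $m$* if $i^*\le m$. We prove two statements by induction, counting ribbons with multiplicity.

- $(\mathrm A_m)$ For each orientation, a square of level $m$ receives positive mass from at most one ribbon that is wide at level $m$.
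- $(\mathrm B_m)$ For each orientation, a square of level $m$ contains at most one ribbon of order $m$.

Both hold for $m=0$, since no ribbon is wide at level 0 and only the root has order 0.

Assume $(\mathrm B_i)$ for $i<m$. Suppose that a horizontal ribbon of order $i$, wide at level $m$, gives mass to a square $S=I_S\times J_S$ of level $m$. Then $i^*$ is the position of the last digit $b-1$ among the $m$ digits of $J_S$. So $S$ determines $i<m$. The ribbon lies in the square of level $i$ containing $S$, and $(\mathrm B_i)$ makes it unique. The vertical case is symmetric. This proves $(\mathrm A_m)$.

A ribbon of order $m\ge1$ is the rung of an $m$-cell of a perpendicular parent that is wide at level $m$. Since $\ell_m\ge b^{-m}$, the square of level $m$ containing the rung lies in the rectangle of that cell and receives mass from it. By $(\mathrm A_m)$ the square determines the parent, and then the cell. This proves $(\mathrm B_m)$.

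Now fix a square $S$ of level $m$. A ribbon of order $i\le m$ gives it mass at most $b^{-m}w_{\max(m,i^*)}$. At most two of the contributing ribbons are wide at level $m$, and at most two have any given order. Their total contribution is at most

$$2b^{-m}\sum_{k\ge m}w_k\le Cb^{-sm}.$$

Let $R$ be one of these ribbons and let $k>m$. The number of its rungs of order $k$ inside $S$ is at most

$$\frac{R(S)}{b^{-m}w_k}\max\Big(1,\frac{b^{-m}}{\ell_k}\Big).$$

Each has mass $b^{-k}w_{k^*}$, so by (9) together they have mass at most $CR(S)(b^{m-k}+\omega_k^{-2})$. The sum over $k>m$ is at most $CR(S)$.

Every remaining ribbon that gives mass to $S$ descends from one of these rungs, and descendants at most double the mass. Hence $\mu(S)\le Cb^{-sm}$. Covering a ball by boundedly many squares of comparable size completes the proof. □

**Lemma 9** *The ladder marginal satisfies (8) and (10).*

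**Proof** Fix $f\in C^1$ and write $\mathcal E=\|\nabla f\|^2$. By (9),

$$\Omega_k:=\frac{\ell_k}{w_k}\asymp\frac{b^{-k}}{w_{k^*}}\asymp\omega_kb^{-(1-\alpha)k}.$$

In electrical terms, a cell and its rung have comparable resistance.

*Along a ribbon.* Let $\mathrm{Leb}_I\times\nu_J$ be part of a ribbon, with $J$ of level $k$. Consider the transverse average $F_J(x_1)=w_k^{-1}\int f(x_1,x_2)\,d\nu_J(x_2)$. As in Lemma 3 of (Corduneanu and Jaakkola, 2003), Cauchy–Schwarz gives

$$\operatorname{osc}_IF_J\le\int_I|F_J'|\le C\big(|I|\,\mathcal E/w_k\big)^{1/2}. \tag{12}$$

The same holds for vertical ribbons.

*Across a cell.* The *successors* of a $k$-cell are the $(k+1)$-cells into which it splits and the $k^*$-cells of its rung. Let $\bar f_Q$ be the mean of $f$ on a cell $Q$. We claim that for each successor $Q'$ of a $k$-cell $Q$,

$$|\bar f_Q-\bar f_{Q'}|\le C(\Omega_k\mathcal E)^{1/2}. \tag{13}$$

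By symmetry take $Q=\mathrm{Leb}_{I'}\times\nu_{J'}$, with rung $\nu_{I''}\times\mathrm{Leb}_{J'}$. Let $G(x_2)$ be the transverse average of $f$ on the rung. Let $J$ be either $J'$ or one of its subintervals of level $k+1$ and positive mass. By (12), both $\operatorname{osc}_{J'}G$ and $\operatorname{osc}_{I'}F_J$ are at most $C(\Omega_k\mathcal E)^{1/2}$.

By Fubini's theorem, the mean of $F_J$ under $\nu_{I''}$ equals the mean of $G$ under $\nu_J$. So all values of $G$ on $J'$, and of these functions $F_J$ on $I'$, lie within $C(\Omega_k\mathcal E)^{1/2}$ of one another. Both $\bar f_Q$ and $\bar f_{Q'}$ are averages of such values. This proves (13).

*Down to a point.* Almost every point $x$ of a ribbon is the limit of a chain of successive cells. The chain starts at a $0^*$-cell of the root, passes through the ancestors of the ribbon, and then shrinks to $x$ inside it. Levels strictly increase along the chain, and $\sum_{k\ge j}\Omega_k^{1/2}\le C\Omega_j^{1/2}$. For any $j$-cell $Q$ of the chain, (13) and continuity give

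$$|f(x)-\bar f_Q|\le C(\Omega_j\mathcal E)^{1/2}. \tag{14}$$

With (12) on the root, this puts $f(x)$ within $C\mathcal E^{1/2}$ of the mean on the root for almost every $x$. By continuity the same holds on the whole support. Since $\mathcal E\le\mathcal J(f)$ for conditionals, (8) follows.

*The integral of $\kappa_T$.* As $\kappa_T$ increases with $T$, we may assume that $T$ is large. Let $k$ be the least level with $\ell_k\le T^{-1/2}$. Then $k>0^*$, $\ell_k\asymp T^{-1/2}$ and $k\asymp\log T$.

Suppose that the chain of $x$ contains a $k$-cell. That cell has mass $\ell_kw_k$, so (14) gives

$$f(x)^2\le C\,\frac{\|f\|^2+\ell_k^2\mathcal E}{\ell_kw_k},\qquad\text{and hence}\qquad \kappa_T(x)\le\frac C{\ell_kw_k}.$$

Otherwise the chain jumps from a level $i<k$ to the level $i^*>k$, by entering a rung of order $i$. Put $\ell=\min(b^{-i},\ell_k)\ge\ell_{i^*}$. Take the $b$-adic lengthwise piece of this rung, of length $\ell$, that contains the $i^*$-cell of the chain. By (12) and (14), $f(x)$ is within $C(\ell\mathcal E/w_{i^*})^{1/2}$ of the mean on this piece. The piece has mass $\ell w_{i^*}$ and $T\ell^2\le1$, so

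$$\kappa_T(x)\le\frac C{\ell w_{i^*}}\le\frac{C\omega_i}{w_i}\Big(b^i+\frac1{\ell_k}\Big).$$

For a given $i$, this case arises only on ribbons of order $i$ and their descendants, which have mass at most $C\omega_i^{-2}$. We integrate ribbon by ribbon and use $\ell_i\ge\ell_k$ and $\sum_{i<k}1/w_i\le C/w_k$:

$$\int\kappa_T\,d\mu\le\frac C{\ell_kw_k}+C\sum_{i<k}\Big(\frac1{\ell_iw_i}+\frac1{\ell_kw_i}\Big)\le\frac C{\ell_kw_k}.$$

Finally, $1/(\ell_kw_k)\asymp\ell_k^{-(1+\alpha)}\omega_k^\alpha\asymp T^{(1+\alpha)/2}\log^aT$. This is (10). □
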